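# HAMILTONIAN INTERPOLATION ERROR OF SYMPLECTIC MODELS AT A FIXED FRAME INTERVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask whether a learned symplectic map can be interpolated by an autonomous flow more accurately than it was learned. Near the identity, a modeling error ε allows an interpolation error exponentially small in 1/ε. We consider instead a fixed frame interval T and an analytic Hamiltonian near a nondegenerate minimum, in any dimension and with any resonances. If the Birkhoff normal form is not quadratic, we show that the worst-case interpolation error has exact order ε for every T, even when all continuous flows are allowed. For all but countably many T, an open and dense set of error directions attains this order. Under Bruno's condition on the frequencies, the only remaining systems are harmonic oscillators in nonlinear coordinates. For oscillators with typical or algebraic frequencies and almost every T, we show that the error is $\exp(-\varepsilon^{-1/(\ell+1)+o(1)})$, where ℓ is the rational rank of the frequencies.

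## 1 INTRODUCTION

A symplectic neural network trained on video frames gives a map $h$ that advances a latent state by one frame interval $T$. To produce the frames in between, one looks for a Hamilton equation

$$\frac{dx}{dt}=J\nabla \hat H(x),\qquad J=\begin{pmatrix}O&I\\-I&O\end{pmatrix},\qquad x\in\mathbb R^{2d},$$

whose time-$T$ map $\phi_{\hat H}^T$ is close to $h$. This is called Hamiltonian interpolation.

The paper *Generalization Error Analysis of Deep Physical Models with Latent Variables Trained on Trajectory Data*, cited below as GEA, considers this problem when $T$ is not small. Its Theorem 4.9 gives interpolation error $O(\varepsilon)$ when $h$ is ε-close to the true map $\psi=\phi_H^T$. The proof interpolates $h\circ\psi^{-1}$ with exponential accuracy by the theorem of Benettin & Giorgilli (1994), and then merges the two flows by splitting. The exponential accuracy disappears in the second step. Indeed, the final bound is already achieved by $\hat H=H$.

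This suggests a question: **for which systems can a model be interpolated more accurately than it was learned?** We answer it for analytic energy wells whose frequencies satisfy Bruno's condition. Our contributions are as follows (see also Table 1).

- For every anharmonic well and every $T>0$, the order ε cannot be improved. No twist, nonresonance or arithmetic condition is needed. The bound holds against all continuous flows, and for generic model errors unless $T$ lies in an explicit countable set.
- For harmonic wells, exponential accuracy survives at almost every $T$ with a smaller exponent, which we determine.
- Consequently, under Bruno's condition, an error $o(\varepsilon)$ at a single frame interval forces the system to be analytically conjugate to a harmonic oscillator.

Table 1: Interpolation error for maps within ε of a reference map.

| | Reference map | Upper bound | Lower bound |
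|---|---|---|---|
| Benettin & Giorgilli; Gelfreich & Vieiro | identity | $C\varepsilon e^{-c/\varepsilon}$ | |
| GEA | $\phi_H^T$ | $C\varepsilon$ | |
| Theorem 4.2 | anharmonic, every $T$ | $\varepsilon$ | $c\varepsilon$ |
| Theorem 4.5 | harmonic, almost every $T$ | $\exp(-\varepsilon^{-1/(\ell+1)+o(1)})$ | the same |

## 2 RELATED WORK

Exponentially accurate interpolation near the identity is due to Neishtadt (1984) and Benettin & Giorgilli (1994). Gelfreich & Vieiro (2024; 2026) give explicit vector fields and constants, and treat resonant fixed points through an iterate close to the identity. Faou & Grébert (2009) construct modified Hamiltonians for splitting schemes with an unbounded linear part. For learned maps at a fixed time step, Makara et al. (2026, Theorem 4.10) derive long-time energy bounds by assuming a controlled Baker–Campbell–Hausdorff expansion. They leave open when this assumption holds.

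It is classical that an isolated periodic orbit of period at least two prevents a map from belonging to a flow, and that few maps belong to flows (Palis, 1974). Polterovich & Shelukhin (2014) construct maps far from autonomous ones in Hofer's metric. Brandenbursky & Khanevsky (2021) construct surface maps outside their $C^0$-closure. Liu, Lü & Zuazua (2026) show that a semiflow cannot exchange and compress two balls. Our Lemma A.1 is a version of their argument with degree in place of Brouwer's theorem. These distance bounds concern specially constructed maps. Here the obstruction must be found next to a prescribed, possibly degenerate flow, and its size must be proportional to the perturbation.

Our search for periodic orbits follows the tradition of Birkhoff & Lewis (1934) and Moser (1976), and uses Nehari's idea of maximizing along rays. Our upper bound uses the averaging scheme of Neishtadt (1984) and Pöschel (1993). Stretched exponential remainders are familiar from quasi-periodic averaging (Simó, 1994), and we claim no novelty for that technique. To our knowledge, the lower bounds and the resulting classification are new.

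## 3 PROBLEM SETTING AND SUMMARY OF EXISTING THEORIES

### 3.1 MODELS AND THE INTERPOLATION ERROR

Let $H$ be real analytic with a nondegenerate minimum $H(0)=0$. After a linear symplectic change of variables,

$$H=H_2+O(|x|^3),\qquad H_2=\tfrac12\sum_{j=1}^d\omega_j|z_j|^2,\qquad z_j=x_j+ix_{d+j},\quad \omega_j>0.$$

The flow $R^t$ of $H_2$ multiplies $z_j$ by $e^{-i\omega_jt}$. Fix $T>0$ and put $\psi=\phi_H^T$. For integer vectors, $|k|$ denotes the $\ell^1$ norm.

Let $\mathcal B_\rho\subset\mathbb C^{2d}$ be the ball of radius ρ about $0$, and let $B\subset\mathbb R^{2d}$ be the closed ball of radius $r$. We fix ρ sufficiently small in terms of $H$ and $T$, and $r/\rho$ sufficiently small in terms of $d$. A *model with error ε* is a real symplectic map $h$, holomorphic on $\mathcal B_\rho$, with $|h-\psi|\le\varepsilon$ there.

A *flow* is a continuous local flow $g^t$ on a manifold that contains an open set $\Omega\subset\mathbb R^{2d}$ as an open subset, where $B\subset\Omega$ and $g^T$ maps $B$ into Ω. Thus intermediate states may leave the chart, and any homeomorphic change of latent coordinates is allowed. Define

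$$D(h)=\inf_{g}\sup_{B}|h-g^T|,\qquad E(\varepsilon)=\sup\{D(h): h\text{ is a model with error }\varepsilon\}.$$

Define $E_{\rm Ham}$ in the same way, allowing only flows of analytic Hamiltonians. Taking the true flow gives

$$E(\varepsilon)\le E_{\rm Ham}(\varepsilon)\le\varepsilon .$$

### 3.2 NORMAL FORMS

In the next definition, Φ ranges over analytic symplectic germs at $0$ tangent to the identity.

**Definition 3.1** *$H$ is harmonic if $H\circ\Phi=H_2$ for some Φ. It is anharmonic if, for some Φ,*

$$H\circ\Phi=H_2+N+O(|x|^{m+1}),\tag{1}$$

*where $N\ne0$ is a homogeneous polynomial of degree $m\ge3$ with $N\circ R^t=N$ for all $t$.*

Birkhoff's procedure replaces the lowest nonquadratic term by its average along $R^t$. Hence $H$ is anharmonic whenever that term has one sign. Examples are the pendulum and the Fermi–Pasta–Ulam β-chain with fixed ends. If $H$ is not anharmonic, the procedure linearizes it formally.

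*Bruno's condition* is $\sum_n2^{-n}\log(1/\Omega_n)<\infty$, where

$$\Omega_n=\min\{|k\cdot\omega|: k\in\mathbb Z^d,\ |k|\le2^n,\ k\cdot\omega\neq0\}.$$

Exact resonances are permitted.

**Theorem 3.2 (Bruno, 1971)** *Under this condition, a formally linearizable analytic vector field with diagonalizable linear part and eigenvalues $\pm i\omega_j$ is holomorphically linearizable.*

### 3.3 GENERATING FUNCTIONS

Let $F$ be an analytic symplectic germ fixing $x_0$. There are a real number $b$ and an analytic function $S$ such that

$$F(x)-x=J\nabla S(w(x)),\qquad w(x)=\tfrac12(x+F(x))+bJ^{-1}(F(x)-x),\tag{2}$$

with $w$ a local diffeomorphism.

To see this, put $M=(DF+I)/2$ and $V=J^{-1}(DF-I)$. Symplecticity makes $M^\top V$ symmetric, so the form $J^{-1}(F-x)\cdot dw$ is closed. Also, $(M+iV)^*(M+iV)=M^\top M+V^\top V$ is positive definite. Thus $\det(M+bV)$ at $x_0$ is a nonzero polynomial in $b$.

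The critical points of $S$ are the fixed points of $F$. When $F$ is $C^1$-close to the identity on a ball, we take $b=0$, and (2) holds on the whole ball.

### 3.4 THE FIXED POINT INDEX

We write $\operatorname{ind}(f,U)$ for the Brouwer degree of $\mathrm{id}-f$ on $U$ at $0$.

**Theorem 3.3 (Zabreiko–Krasnosel'skii, Steinlein; see Dold, 1983)** *Let $f$ be continuous and let $p$ be prime. If the fixed points of $f^p$ in an open set $U\subset\mathbb R^n$ form a compact $f$-invariant set, then $\operatorname{ind}(f^p,U)\equiv\operatorname{ind}(f,U)\pmod p$.*

### 3.5 TOOLS FROM REAL ANALYTIC GEOMETRY

**Lemma 3.4** *Let $S$ and $P$ be real analytic near $0\in\mathbb R^n$, with $S(0)=0$. On a sufficiently small ball, the following hold.*

1. *$|S(x)|\le C|x||\nabla S(x)|$. In particular, $S$ vanishes at its critical points.*
2. *$S^{-1}(0)$ is a finite disjoint union of subanalytic $C^1$ manifolds, called strata, with this property: if $x_n$ tends to a point $x$ of a stratum and $\nabla S(x_n)\neq0$, then every limit of $\nabla S(x_n)/|\nabla S(x_n)|$ is normal to that stratum at $x$.*
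3. *The restriction of $P$ to each stratum has finitely many critical values.*

Part 1 is the inequality of Bochnak & Łojasiewicz (1971). Part 2 is the existence of Thom stratifications for a function, due to Hironaka; see Loi (1998) for the real case. Part 3 is Sard's theorem for subanalytic functions.

## 4 MAIN RESULTS

Constants may depend on $H$, $T$, ρ and $r$.

### 4.1 INTERPOLATION IN ANHARMONIC WELLS

To first order, a symplectic error is a Hamiltonian vector field. We therefore consider the maps $\psi\circ\phi_G^\varepsilon$.

**Definition 4.1** *A smooth function $G$ defined near $B$ is obstructed if*

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}D(\psi\circ\phi_G^\varepsilon)>0.$$

**Theorem 4.2** *Suppose that $H$ is anharmonic.*

*(a) For every $T>0$, the obstructed functions form a $C^1$-open set that contains a polynomial. Consequently, for some $c>0$ and all small ε,*

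$$c\varepsilon\le E(\varepsilon)\le E_{\rm Ham}(\varepsilon)\le\varepsilon .$$

*(b) Suppose also that $Tk\cdot\omega\notin2\pi\mathbb Z\setminus\{0\}$ for all $k\in\mathbb Z^d$. There is an integer $n_0$ such that, for every analytic $G_0$, the function $G_0+Q$ is obstructed for almost every polynomial $Q$ of degree at most $n_0$. In particular, the obstructed functions are open and dense.*

The proof is in Appendices A.1–A.3. Roughly, the true flow has closed orbits whose periods are commensurable with $T$. A model error breaks such an orbit into separated clusters of periodic points. A nearby flow would have to join these clusters by a curve of periodic points, and creating that curve costs order ε.

Since $D$ is 1-Lipschitz in the uniform norm, the conclusion also holds for every family $\psi\circ\phi_G^\varepsilon+o(\varepsilon)$ with $G$ obstructed. No truncated Baker–Campbell–Hausdorff logarithm generates such a family up to $O(\varepsilon^2)$. Neither a non-Hamiltonian equation nor different latent coordinates of the same dimension can remove the error.

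### 4.2 INTERPOLATION IN HARMONIC WELLS

Put $\alpha=T\omega/2\pi$, and let ℓ be the dimension over $\mathbb Q$ of the span of $\omega_1,\dots,\omega_d$.

**Proposition 4.3** *Suppose that $H$ is harmonic. There are $c,C>0$ such that the following hold for all small ε and all integers $K\ge1$.*

*(a) If $|k\cdot\alpha-n|\ge CK\varepsilon$ whenever $|k|\le K$ and $n\in\mathbb Z\setminus\{0\}$, then $E_{\rm Ham}(\varepsilon)\le C\varepsilon2^{-K}$.*

*(b) Suppose that $\beta\in\mathbb R^d\setminus\mathbb Z^d$ satisfies $|\beta-\alpha|\le c\varepsilon$, and that $k\cdot\beta\in\mathbb Z$ for $d$ linearly independent $k\in\mathbb Z^d$ with $|k|\le K$. Then $E(\varepsilon)\ge\varepsilon e^{-CK}$.*

**Assumption 4.4** *For every $\eta>0$ there is $c_\eta>0$ such that $|k\cdot\omega|\ge c_\eta|k|^{-\ell-\eta}$ whenever $k\in\mathbb Z^d$ and $k\cdot\omega\ne0$.*

This assumption implies Bruno's condition. It holds for almost every ω in each rational subspace, and for all ω with algebraic entries (Schmidt, 1970).

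**Theorem 4.5** *Suppose that $H$ is harmonic and that Assumption 4.4 holds. For almost every $T>0$, both $E(\varepsilon)$ and $E_{\rm Ham}(\varepsilon)$ have the form*

$$\exp\left(-\varepsilon^{-1/(\ell+1)+o(1)}\right)\qquad(\varepsilon\downarrow0).$$

*The upper bound holds without Assumption 4.4.*

The proofs are in Appendices A.4 and A.5. Some intervals must be excluded: if $\alpha\in\mathbb Q^d\setminus\mathbb Z^d$, then Proposition 4.3(b) with $\beta=\alpha$ gives an error of order ε.

### 4.3 CHARACTERIZATION OF HARMONIC OSCILLATORS

**Theorem 4.6** *Under Bruno's condition, the following are equivalent.*

1. *$\liminf_{\varepsilon\downarrow0}E(\varepsilon)/\varepsilon=0$ for at least one $T>0$.*
2. *$H$ is harmonic.*
3. *$E_{\rm Ham}(\varepsilon)\le\exp(-\varepsilon^{-1/(\ell+1)+o(1)})$ for almost every $T>0$.*

The proof is in Appendix A.6.

## 5 CONCLUSION

At a fixed frame interval, the $O(\varepsilon)$ bound of GEA is optimal in every anharmonic well. Harmonic wells retain a stretched exponential error at almost every interval. Under Bruno's condition, these two cases exhaust all analytic nondegenerate wells.

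We have not determined the error for wells that are formally but not analytically linearizable, whose frequencies necessarily violate Bruno's condition. Also, our lower bounds concern the uniform norm. The constant in Theorem 4.2 is not explicit and may be very small when $T$ or the region is small.

## APPENDIX: PROOFS OF THE THEOREMS

### A.1 AN OBSTRUCTION OF ORDER ε

**Lemma A.1** *Let $h$ be $L$-Lipschitz on $B$, with $L\ge1$. Let $U$ be open, $q\ge1$, $\delta>0$ and $\Delta=qL^q\delta$. Suppose that:*

1. *the closed Δ-neighborhood of $h^j(\overline U)$ lies in $B$ for $0\le j\le q$;*
2. *$|h^q-\mathrm{id}|>\Delta$ on $\partial U$, and $\operatorname{ind}(h^q,U)\ne0$;*
3. *$\operatorname{dist}(h(\overline U),\overline U)>\delta$.*

*Then $D(h)\ge\delta$.*

*Proof.* Suppose that a flow satisfies $|g^T-h|\le\delta$ on $B$. Induction gives $|g^{jT}-h^j|\le jL^j\delta$ on $\overline U$ for $j\le q$. By condition 2, $g^{qT}$ has no fixed point on $\partial U$ and has a fixed point $x\in U$. Every point of the path $g^t(x)$, $0\le t\le T$, is fixed by $g^{qT}$. By condition 3, this path ends outside $\overline U$. It therefore meets $\partial U$, a contradiction. ∎

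The periodic points available to us may be degenerate and need not be isolated. The next two lemmas deal with this.

**Lemma A.2** *Let $S$ and $P$ be analytic near a critical point $x_0$ of $S$. Suppose that $P\ne P(x_0)$ at all other critical points of $S$ near $x_0$. Then $x_0$ has a neighborhood $V$ such that, for each compact $X\subset V\setminus\{x_0\}$, there is $c>0$ with*

$$|\nabla S+\varepsilon\nabla P|\ge c\varepsilon\quad\text{on }X\text{ for all small }\varepsilon>0.$$

*Proof.* Normalize $S(x_0)=P(x_0)=0$, and take the strata of Lemma 3.4. Choose $V$ so small that the hypothesis holds in $V$, and that $P(V)$ contains no nonzero critical value of $P$ restricted to a stratum.

If the claim fails, there are $\varepsilon_n\downarrow0$ and $x_n\to x\in X$ with $\nabla S(x_n)/\varepsilon_n\to-\nabla P(x)$. Then $\nabla S(x)=0$, so $x$ belongs to a stratum. By Lemma 3.4(2), $\nabla P(x)$ is zero or normal to that stratum. Thus $P(x)$ is a critical value on the stratum, so $P(x)=0$. This contradicts the hypothesis. ∎

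For a symplectic map $F$ we have $F^{-1}\circ\phi_P^\varepsilon\circ F=\phi^\varepsilon_{P\circ F}$. Therefore, for fixed $n$ and smooth $P$,

$$(F\circ\phi_P^\varepsilon)^n=F^n\circ\phi^\varepsilon_{P_n}+O(\varepsilon^2),\qquad P_n=\sum_{j=0}^{n-1}P\circ F^j.\tag{3}$$

Let $\kappa=\pm1$. We call a fixed point $x_0$ of an analytic symplectic germ $F$ a *κ-pass* if, in some analytic symplectic chart, it has a generating function of the form

$$\kappa\,(S-S(x_0))=s(y)-u^2,\qquad s\ge0.$$

Here $(u,y)\in\mathbb R\times\mathbb R^{2d-1}$ are analytic coordinates centered at $x_0$, not necessarily symplectic.

**Lemma A.3** *Let $F$ be an analytic symplectic germ fixing $x_0$. Let $P$ be analytic, with $P\ne P(x_0)$ at all other nearby fixed points. Put $F_\varepsilon=F\circ\phi_P^\varepsilon$.*

*(a) On each compact subset of a punctured neighborhood of $x_0$, we have $|F_\varepsilon-\mathrm{id}|\ge c\varepsilon$ for some $c>0$ and all small ε. Hence $i(F,P)=\lim_{\varepsilon\downarrow0}\operatorname{ind}(F_\varepsilon,U)$ exists and is the same for all small neighborhoods $U$ of $x_0$.*

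*(b) If $x_0$ is a κ-pass and a strict local minimum of $\kappa P$ on $\operatorname{Fix}F$, then $i(F,P)=\pm1$.*

*(c) If $x_0$ is a κ-pass and $P=\kappa|x-x_0|^2$, then $i(F^p,P_p)\neq0$ for every prime $p$.*

*Proof.* (a) Put $x'=\phi_P^\varepsilon(x)$ and $v=(\nabla S+\varepsilon\nabla P)(w(x'))$. By (2), $|w(x')-x'|\le C(|v|+\varepsilon)$. Therefore

$$F_\varepsilon(x)-x=J\nabla S(w(x'))+\varepsilon J\nabla P(x')+O(\varepsilon^2)=Jv+O(\varepsilon|v|+\varepsilon^2).$$

Lemma A.2 gives $|v|\ge c\varepsilon$ on the compact set, so the remainder is at most $|v|/2$ for small ε. This proves (a). It also shows that $i(F,P)$ equals, up to sign, the degree of $\nabla(S+\varepsilon P)$ on any small fixed neighborhood of $x_0$. The estimate, the index and this degree are preserved by coordinate changes.

(b) In the coordinates $(u,y)$, put $\tilde P=\kappa(P-P(x_0))$ and $f(y)=\tilde P(0,y)$. Near $0$, the critical points of $s$ are its zeros, and they correspond to the fixed points of $F$. So $f>0$ on $\{s=0\}\setminus\{0\}$, and Lemma A.2 applies to $s$ and $f$ on a small closed ball $Y$.

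On the product of a small $u$-interval and $Y$, consider the homotopy

$$\big(-2u+t\varepsilon\,\partial_u\tilde P(u,y),\ \nabla s(y)+\varepsilon\nabla_y\tilde P(tu,y)\big),\qquad0\le t\le1.$$

A zero satisfies $u=O(\varepsilon)$ and $\nabla s+\varepsilon\nabla f=O(\varepsilon^2)$, so it is not on the boundary. It thus suffices to show that the gradient of $f_\varepsilon=s/\varepsilon+f$ has degree one on $Y$.

By Lemma A.2, the critical points of $f_\varepsilon$ in $Y$ tend uniformly to $0$. At these points $|\nabla s|\le C\varepsilon$, so Lemma 3.4(1) gives $s/\varepsilon\le C|y|$. Hence the critical values also tend uniformly to $0$.

Let $A(\varepsilon,a)=\{y\in Y:f_\varepsilon(y)\le a\}$. As $\varepsilon\downarrow0$, these compact sets decrease to $\{s=0,\ f\le a\}$. As $a\downarrow0$, the latter sets decrease to $\{0\}$. Fix a small $a>0$. For all sufficiently small ε, the set $A(\varepsilon,a)$ lies in the interior of $Y$, and all critical values are less than $a$. By the Poincaré–Hopf theorem, the required degree is the Euler characteristic of $A(\varepsilon,a)$.

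Fix such an ε and an open ball $Y'\subset A(\varepsilon,a)$ about $0$. Choose $0<a'<a$, and then $\varepsilon'<\varepsilon$, so that $A(\varepsilon',a')\subset Y'$ and all critical values of $f_{\varepsilon'}$ are less than $a'$. Along the parameter path

$$(\varepsilon',a')\to(\varepsilon',a)\to(\varepsilon,a),$$

the sublevel sets increase and their boundaries remain regular. So the inclusion $A(\varepsilon',a')\subset A(\varepsilon,a)$ is a homotopy equivalence. It factors through the ball $Y'$. Hence $A(\varepsilon,a)$ is contractible, and the degree is one.

(c) The function $\kappa P_p$ vanishes at $x_0$ and is positive elsewhere, so (a) applies to $F^p$ and $P_p$. By (3), the same estimate holds for $F_\varepsilon^p$, and $\operatorname{ind}(F^p_\varepsilon,U)=i(F^p,P_p)$ for small ε. In particular, the fixed points of $F^p_\varepsilon$ in $\overline U$ tend to $x_0$. They therefore form a compact $F_\varepsilon$-invariant subset of $U$. Theorem 3.3 and (b) give $i(F^p,P_p)\equiv\pm1\pmod p$. ∎

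### A.2 PERIODIC POINTS IN AN ANHARMONIC WELL

**Lemma A.4** *Let $H$ be anharmonic. There are $\kappa=\pm1$ and $t_0\in\mathbb R$ with the following property. If $\tau_n\to+\infty$ and $R^{\tau_n}\to R^{t_0}$, then for large $n$ the map $\phi_H^{\tau_n}$ has a nonempty compact set $Z_n$ of κ-passes. This set is relatively open in $\operatorname{Fix}\phi_H^{\tau_n}$, does not contain $0$, and shrinks to $0$ as $n\to\infty$.*

*Proof.* Work in the coordinates of (1). Choose κ so that $\kappa N$ takes a negative value, and put $W=H_2+\kappa N$.

*Step 1: critical points of functions close to $W$.* On $\Sigma=\{H_2=1\}$, let $\nu=-\kappa N$ and $\nu_*=\max\nu>0$. Put $\Sigma'=\{\nu\ge\nu_*/2\}$. For $y\in\Sigma'$, the function $t\mapsto W(ty)=t^2-\nu(y)t^m$ has a nondegenerate maximum at

$$t(y)=\left(\frac2{m\nu(y)}\right)^{1/(m-2)},$$

with value $(1-2/m)t(y)^2$. This value is smallest exactly where $\nu=\nu_*$. Fix a ball $B_1$ about $0$ containing all the points $2t(y)y$.

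Let $\tilde W$ be analytic and sufficiently $C^2$-close to $W$ near the points $t(y)y$. By the implicit function theorem, it has a nondegenerate radial maximum at $\tilde t(y)y$, depending analytically on $y$. The function $\tilde W(\tilde t(y)y)$ attains its minimum $\mu$ over $\Sigma'$ only where $\nu>\nu_*/2$. Let $Z$ be the compact set of the corresponding points $\tilde t(y)y$.

By the Morse lemma with parameters, near each point of $Z$ we have

$$\tilde W-\mu=s(y)-u^2,\qquad s(y)=\tilde W(\tilde t(y)y)-\mu\ge0 .$$

By Lemma 3.4(1), all nearby critical points belong to $Z$.

*Step 2: the generating function.* Fix a small $a>0$, and set

$$\lambda_n=(a/\tau_n)^{1/(m-2)},\qquad F_n(x)=\lambda_n^{-1}\phi_H^{\tau_n}(\lambda_nx).$$

In the frame rotating with $R^t$, the rescaled motion has Hamiltonian $\lambda_n^{m-2}(N+O(\lambda_n))$. The remainder and its spatial derivatives are bounded uniformly in $t$, because $R^t$ is orthogonal. After rescaling time by $\lambda_n^{m-2}$, Gronwall's inequality gives $R^{-\tau_n}\circ F_n\to\phi_N^a$ in $C^1(B_1)$.

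Take $t_0=\kappa a$. Since the flows of $H_2$ and $N$ commute,

$$F_n\longrightarrow R^{\kappa a}\circ\phi_N^a=\phi^a_{\kappa W}=\mathrm{id}+a\kappa J\nabla W+O(a^2)\quad\text{in }C^1(B_1).$$

Let $S_n$ be the generating function (2) of $F_n$, with $b=0$ and $S_n(0)=0$. Near the points $t(y)y$, the $C^2$ distance between $\kappa S_n/a$ and $W$ is $O(a)+o(1)$ as $n\to\infty$. If $a$ was chosen small enough, Step 1 applies for large $n$. Take $Z_n=\lambda_nZ$. ∎

### A.3 PROOF OF THE LOWER BOUND IN ANHARMONIC WELLS

We prove Theorem 4.2. On $B$,

$$|\psi\circ\phi_G^\varepsilon-\psi\circ\phi_{G'}^\varepsilon|\le C\varepsilon\|G-G'\|_{C^1(B)}+O(\varepsilon^2).$$

Thus the obstructed functions form a $C^1$-open set.

Write $\bar G=\sum_{j=0}^{q-1}G\circ\psi^j$, with $q$ to be chosen. We use the following criterion.

**Criterion.** *Suppose that $\psi^q(x_0)=x_0\ne\psi(x_0)$ and that the orbit of $x_0$ lies in the interior of $B$. If Lemma A.3(a) applies to $\psi^q$ and $\bar G$ at $x_0$, with $i(\psi^q,\bar G)\ne0$, then $G$ is obstructed.*

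Indeed, take a small ball $U$ about $x_0$. By (3) and Lemma A.3(a), the map $h=\psi\circ\phi_G^\varepsilon$ satisfies the hypotheses of Lemma A.1 with $\delta=c'\varepsilon$, for a fixed small $c'>0$ and all small ε.

For large $n$, orbits starting in $Z_n$ stay in the interior of $B$, by conservation of $H$.

*Proof of (a).* The motion $R^t$ is recurrent, so there are $t_n\to+\infty$ with $R^{t_n}\to R^{t_0}$. By the prime number theorem, there are primes $p_n\to\infty$ and $q_n$ such that $\tau_n=Tq_n/p_n$ satisfies $\tau_n-t_n\to0$. Apply Lemma A.4, fix a large $n$, drop the subscript, and take $x_0\in Z$. Then $q>p$, and $F=\phi_H^\tau$ satisfies $F^p=\psi^q$.

We claim that $\psi(x_0)\ne x_0$. Otherwise, both $T$ and $Tq/p$ would be periods of $x_0$, and so would $T/p$. However, $x_0$ is not an equilibrium, and near the origin

$$|\phi_H^t(x)-x-tJ\nabla H(x)|\le Ct^2|\nabla H(x)|\qquad(0\le t\le1).$$

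This excludes the period $T/p$ for large $p$. Since $q$ is prime, the ψ-orbit of $x_0$ has exactly $q$ points.

Let $P_p$ be the function in Lemma A.3(c). Choose a smooth $G$ that equals $P_p$ near $x_0$ and vanishes near the other $q-1$ points. Then $\bar G=P_p$ near $x_0$, so $G$ is obstructed. By openness and $C^1$ polynomial approximation, some polynomial $G'$ is obstructed too. For a fixed large $C$, the map $\psi\circ\phi_{G'}^{\varepsilon/C}$ is a model with error ε. This proves (a).

*Proof of (b).* By hypothesis, $Tk\cdot\omega\in2\pi\mathbb Z$ implies $k\cdot\omega=0$. Kronecker's theorem then gives integers $q_n\to+\infty$ with $R^{q_nT}\to R^{t_0}$. Apply Lemma A.4 with $\tau_n=q_nT$.

The hypothesis also shows that $1$ is not an eigenvalue of $D\psi(0)$. So $0$ is an isolated fixed point of ψ. Fix $n$ so large that $Z=Z_n$ contains no fixed point of ψ, and put $q=q_n$ and $n_0=2q$.

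On the space of polynomials of degree at most $n_0$, the function

$$Q\longmapsto\min_{x\in Z}\kappa\big(\bar G_0(x)+\bar Q(x)\big)$$

is concave, hence differentiable almost everywhere. At a point of differentiability, its derivative is $Q'\mapsto\kappa\bar Q'(x)$ for every minimizer $x$. Thus any two minimizers $x,x'$ satisfy $\bar Q'(x)=\bar Q'(x')$ for all $Q'$ in this space. Taking

$$Q'(\cdot)=\prod_{j=0}^{q-1}|\cdot-\psi^j(x)|^2$$

shows that $x'$ belongs to the orbit of $x$.

So there are finitely many minimizers. Since $Z$ is relatively open in $\operatorname{Fix}\psi^q$, each is a strict local minimum on that set. Lemma A.3(b) and the criterion show that $G_0+Q$ is obstructed. ∎

### A.4 PROOF OF THE BOUNDS IN HARMONIC WELLS

We prove Proposition 4.3. Since ρ is small, the linearizing map changes radii, model errors and interpolation errors by factors of at most two. It preserves both classes of flows. We may therefore assume $H=H_2$, provided that the model in (b) is constructed on $\mathcal B_{2\rho}$ with error at most $\varepsilon/2$.

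*Proof of (a).* We first write a model $h$ as the time-$T$ map of a periodic system. The map $R^{-T}\circ h$ has a holomorphic generating function $S=O(\varepsilon)$, with $b=0$, on a smaller ball. Let $\Gamma_\theta$ be the symplectic map generated by $\theta S$. Let $\theta(t)$ be smooth with values in $[0,1]$, equal to $0$ near $t=0$ and to $1$ near $t=T$.

The path $R^t\circ\Gamma_{\theta(t)}$ ends at $h$. It is generated by $H_2+f(x,t)$, where $f$ vanishes near $t=0$ and $t=T$ and so extends periodically. On a fixed complex ball, $f$ and its first two time derivatives are $O(\varepsilon)$.

Discard terms depending only on $t$, and define

$$f=\sum f_{abn}z^a\bar z^be^{2\pi int/T},\qquad\|f\|_\varrho=\sum(|a|+|b|)\,|f_{abn}|\,\varrho^{|a|+|b|}.$$

Cauchy's estimates give $\|f\|_{\varrho_0}\le C_0\varepsilon$, where $\varrho_0/\rho$ depends only on $d$.

The Poisson bracket of two monomials of degrees $m,m'$ has degree $m+m'-2$, and its coefficients have total modulus at most $2mm'$. Hence

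$$\|\{f,\chi\}\|_{\varrho e^{-\sigma}}\le\frac{2}{\sigma\varrho^2}\|f\|_\varrho\|\chi\|_\varrho .$$

Put $\mathcal Lf=\{f,\chi\}$ and $\varrho'=\varrho e^{-2/K}$. For radii in $[e^{-2}\varrho_0,\varrho_0]$, applying this estimate $j$ times with $\sigma=2/(jK)$ gives

$$\frac1{j!}\|\mathcal L^jf\|_{\varrho'}\le(C_1K\|\chi\|_\varrho)^j\|f\|_\varrho .\tag{4}$$

Now consider $H_2+Y+f$, with $Y$ autonomous, $\|Y\|_\varrho\le2C_0\varepsilon$ and $\|f\|_\varrho\le C_0\varepsilon$. Split $f=f^0+f^{\le}+f^{>}$. Here $f^0$ contains the terms with $n=0$, while $f^\le$ and $f^>$ contain the remaining terms of degree at most $K$ and greater than $K$, respectively. Solve

$$\partial_t\chi+\{\chi,H_2\}=f^{\le}.$$

The divisors are $(2\pi i/T)(n-(a-b)\cdot\alpha)$ with $n\ne0$. With $C$ the constant in the hypothesis, this gives $\|\chi\|_\varrho\le T\|f\|_\varrho/(CK\varepsilon)$.

The periodic change of variables $\phi^1_{\chi(\cdot,t)}$ transforms the Hamiltonian into $H_2+(Y+f^0)+f_+$, where

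$$f_+=f^>+\sum_{j\ge1}\frac{\mathcal L^j(Y+f)}{j!}-\sum_{j\ge1}\frac{\mathcal L^jf^\le}{(j+1)!}.$$

If $C$ is large, (4) yields

$$\|f_+\|_{\varrho'}\le(e^{-2}+C_2/C)\|f\|_\varrho\le\tfrac12\|f\|_\varrho .$$

Start with $Y=0$ and perform $K$ steps. The bound on $Y$ persists by summing a geometric series. The final radius is $e^{-2}\varrho_0$, and the final remainder has norm at most $C_0\varepsilon2^{-K}$. All steps preserve reality.

The norms of the generators sum to $O(1/(CK))$. So the composed change of variables Θ at $t=0$, which is also the one at $t=T$, is $C^1$-close to the identity on a smaller ball. Trajectories starting in $\Theta^{-1}(B)$ stay in that ball up to time $T$, because $r/\rho$ is small and $R^t$ is orthogonal. By Gronwall's inequality, the analytic Hamiltonian $\hat H=(H_2+Y)\circ\Theta^{-1}$ satisfies $\sup_B|h-\phi_{\hat H}^T|=O(\varepsilon2^{-K})$.

*Proof of (b).* Let $k_1,\dots,k_d$ be the given vectors, and let $R$ multiply $z_j$ by $e^{-2\pi i\beta_j}$. The order $q$ of $R$ divides $\det(k_1,\dots,k_d)$, so $2\le q\le K^d$.

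Put $r_0=r/(4\sqrt d)$ and $\zeta=z/r_0$. Let $x_0$ be the point $\zeta=(1,\dots,1)$. Write $\zeta^{[k]}=\prod_j\zeta_j^{k_j^+}\bar\zeta_j^{k_j^-}$, using the positive and negative parts of the entries of $k$. The real polynomial

$$G=\sum_{j=1}^d(|\zeta_j|^2-1)^2+\sum_{l=1}^d\big(\operatorname{Im}\zeta^{[k_l]}\big)^2$$

is $R$-invariant. In the coordinates $\zeta_j=e^{u_j+i\theta_j}$, its Taylor expansion at $x_0$ begins with $4|u|^2+\sum_l(k_l\cdot\theta)^2$. Since $|\det(k_1,\dots,k_d)|\ge1$, its Hessian there is bounded below by a constant times $K^{-2d}$.

We can thus choose $A=e^{C_3K}\ge10$ so that:

- the derivatives of $G$ of order at most three have norm at most $A$ on $\mathcal B_{3\rho}$;
- $D^2G(x_0)\ge A^{-1}I$ and $q\le A$;
- both $r$ and $|Rx_0-x_0|$, which is at least $4r_0/q$, exceed $10/A$.

Let $U$ be the ball of radius $A^{-2}$ about $x_0$. By Taylor's formula, $|\nabla G|\ge A^{-3}/2$ on $\partial U$, and $\nabla G$ has degree one on $U$.

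Put $\mu=\varepsilon A^{-7}$ and $h=R\circ\phi_G^\mu$. For small $c$, we have $|h-\psi|\le\varepsilon/2$ on $\mathcal B_{2\rho}$. Since $R$ commutes with the flow of $G$, we have $h^q=\phi_G^{q\mu}$. Hence, on $\overline U$,

$$|h^q-\mathrm{id}-q\mu J\nabla G|\le\tfrac12(q\mu A)^2\le\tfrac14q\mu A^{-3}.$$

So $|h^q-\mathrm{id}|\ge q\mu A^{-3}/4$ on $\partial U$, and $\operatorname{ind}(h^q,U)\ne0$.

We may take $L=e^{\mu A}$ in Lemma A.1, and then $L^q\le2$. With $\delta=\mu A^{-3}/10$, condition 2 holds. Conditions 1 and 3 follow from $|x_0|=r/4$ and the last requirement on $A$. Therefore $D(h)\ge\varepsilon A^{-10}/10$. ∎

### A.5 PROOF OF THE SHARP EXPONENT

We prove Theorem 4.5. Let the entries of $\omega'\in\mathbb R^\ell$ be a basis of the group $\sum_j\mathbb Z\omega_j$. Then $\omega=M\omega'$ for an integer matrix $M$, and $M^\top:\mathbb Z^d\to\mathbb Z^\ell$ is onto. Put $\alpha'=T\omega'/2\pi$.

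*Upper bound.* Let $b\in\mathbb R$ and $0<\delta\le1/2$. Consider the set of $T\in[0,T_1]$ such that $|Tb-n|<\delta$ for some integer $n\ne0$. It is empty unless $|b|\ge1/(2T_1)$, and in that case its measure is at most $C(T_1)\delta$.

By the Borel–Cantelli lemma, for almost every $T$ and every $\eta>0$, there is $c>0$ with

$$|k'\cdot\alpha'-n|\ge c|k'|^{-\ell-\eta}\qquad(k'\in\mathbb Z^\ell\setminus\{0\},\ n\in\mathbb Z\setminus\{0\}).\tag{5}$$

Since $k\cdot\alpha=(M^\top k)\cdot\alpha'$, Proposition 4.3(a) applies with $K=\lfloor c'\varepsilon^{-1/(\ell+1+\eta)}\rfloor$. As η is arbitrary, the upper bound follows.

*Lower bound.* The map $M^\top$ has an integer right inverse, so Assumption 4.4 extends (5) to $n=0$.

Let $X$ be a large integer. Dirichlet's theorem gives $1\le q\le X^\ell$ and $\beta'\in q^{-1}\mathbb Z^\ell$ with $|\beta'-\alpha'|_\infty\le1/(qX)$. The lattice

$$\Lambda=\{k'\in\mathbb Z^\ell:k'\cdot\beta'\in\mathbb Z\}$$

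has index at most $q$. By Minkowski's second theorem, its successive minima satisfy $\lambda_1\cdots\lambda_\ell\le Cq$. Applying (5) to a shortest vector gives

$$\lambda_1^{\ell+1+\eta}\ge cqX\ge c'\lambda_1^\ell X.$$

Thus $\lambda_1\ge cX^{1-\eta}$ and $q\ge cX^{\ell-\ell\eta}$. It follows that

$$\lambda_\ell\le CX^{1+\ell\eta},\qquad|\beta'-\alpha'|\le CX^{-(\ell+1-\ell\eta)}.$$

Put $\beta=M\beta'$. For large $X$ we have $\lambda_1>1$, so $\Lambda\ne\mathbb Z^\ell$. Since $M^\top$ is onto, this implies $\beta\notin\mathbb Z^d$.

Take a fixed basis of $\ker M^\top\cap\mathbb Z^d$, together with lifts of ℓ independent vectors realizing the successive minima. These are $d$ independent vectors $k$ with $k\cdot\beta\in\mathbb Z$ and $|k|\le CX^{1+\ell\eta}$. With $X=\lceil C'\varepsilon^{-1/(\ell+1-\ell\eta)}\rceil$, Proposition 4.3(b) gives

$$E(\varepsilon)\ge\varepsilon\exp\left(-C\varepsilon^{-(1+\ell\eta)/(\ell+1-\ell\eta)}\right).$$

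Letting $\eta\downarrow0$ completes the proof. ∎

### A.6 PROOF OF THE CHARACTERIZATION

In Theorem 4.6, statement 2 implies statement 3 by Theorem 4.5, and statement 3 clearly implies statement 1.

Assume statement 1. By Theorem 4.2(a), $H$ is not anharmonic, so it is formally linearizable. Theorem 3.2 gives a holomorphic germ Ψ, which we may take tangent to the identity, with $\Psi\circ\phi_H^t=R^t\circ\Psi$. This equation is linear in Ψ, and both flows are real. We may therefore replace Ψ by its real part on $\mathbb R^{2d}$.

The push-forward of the standard symplectic form by Ψ is analytic, is invariant under $R^t$, and agrees with the standard form at $0$. Apply Moser's proof of Darboux's theorem, using the radial primitive of the difference of the two forms. This construction is analytic and commutes with the linear maps $R^t$. The primitive vanishes to second order, so the resulting correction is tangent to the identity.

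After this correction, Ψ is symplectic and still conjugates the two flows. Hence $H\circ\Psi^{-1}$ and $H_2$ have the same Hamiltonian vector field. Both vanish at $0$, so they are equal, and $H$ is harmonic. ∎
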